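# OPTIMAL CONTROL OF THE NEUMANN PROBLEM FOR A NONLINEAR ELLIPTIC EQUATION: SECOND ORDER CONDITIONS AND THE CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic optimal control problem is considered for an elliptic equation in dimension $n$ with the nonlinearity $|y|^\rho y$, controls in $L_2$ and a positive control cost. The states may be unbounded. For $\rho>1$ and a desired state in $L_r$, $2\le r<\infty$, the functional is proved to be twice continuously Fréchet differentiable on $L_2$ if $n\le(4+2/\rho)r$. This gives necessary and sufficient second order conditions, which have no gap for pointwise control bounds. The restriction on $n$ is exact: in every higher dimension there are data for which a stationary control with coercive second variation is not a local minimum. For $r=2$, the exact dimensions are also found for boundary control, observation and nonlinearity.

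**Keywords:** optimal control, nonlinear elliptic equation, unbounded states, second order conditions, critical dimension.

**AMS Subject Classification:** 49K20, 35J61.

## 1. Problem statement

First order conditions single out the stationary controls. To decide whether such a control is a minimum, one studies the second derivative of the functional. Its existence is usually deduced from the smoothness of the control-state mapping in a space of bounded functions. For square integrable controls this approach is limited to dimensions $n\le3$.

Serovajsky [11] showed that, for the power nonlinearity, the first order condition holds in every dimension. We add second order conditions to his theorem and determine the dimensions in which they are valid.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with Lipschitz boundary $\Gamma$. The system is described by the equation

$$Ay+g(y)=f_1+v,\quad x\in\Omega,\qquad Ay=-\sum_{i,j=1}^n\partial_i(a_{ij}\partial_jy)+a_0y, \tag{1}$$

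with the conormal boundary condition

$$\partial y/\partial\nu=f_2,\quad x\in\Gamma. \tag{2}$$

Here $a_{ij},a_0\in L_\infty(\Omega)$, $f_1\in L_2(\Omega)$, $f_2\in L_2(\Gamma)$. We assume that $\sum a_{ij}\xi_i\xi_j\ge\alpha|\xi|^2$ and $a_0\ge\alpha$ for some $\alpha\in(0,1]$. The function $g\in C^1(\mathbb R)$ is nondecreasing, and $g(0)=0$. The main example is that of [11]:

$$g(s)=|s|^\rho s,\qquad\rho>0. \tag{3}$$

The control $v$ belongs to a nonempty closed convex subset $U$ of $V=L_2(\Omega)$.

We write $H=H^1(\Omega)$, $\|\cdot\|_m$ for the norm of $L_m(\Omega)$, and $(\cdot,\cdot)$ for the scalar product of $V$. Truncation at the levels $\pm M$ is denoted by $T_M$. Integrals are over $\Omega$ unless indicated otherwise, and $c,C$ are positive constants. Put

$$a(y,\lambda)=\int\Big(\sum a_{ij}\partial_jy\,\partial_i\lambda+a_0y\lambda\Big),\qquad\langle f,\lambda\rangle=\int f_1\lambda+\int_\Gamma f_2\lambda .$$

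A solution of (1), (2) is a function $y\in H$ with $g(y)\in L_1(\Omega)$ such that

$$a(y,\lambda)+\int g(y)\lambda=\langle f,\lambda\rangle+(v,\lambda)\qquad\forall\lambda\in H\cap L_\infty(\Omega). \tag{4}$$

There is exactly one solution $y(v)$; see Lemma 2.1. For $\chi>0$ and $y_d\in L_2(\Omega)$ let

$$I(v)=\frac\chi2\|v\|_2^2+\frac12\|y(v)-y_d\|_2^2 .$$

We study the problem

**(P)** *Minimize $I(v)$ over $v\in U$.*

Local solutions are understood in the norm of $V$.

For the nonlinearity (3), Theorem 3.1 of [11] gives a first order variational inequality for (P) with arbitrary $n$ and $\rho$. Christof [8] obtained first order conditions in any dimension for non-Lipschitz powers, also by working in weighted spaces.

The second order theory is well developed for bounded states. We refer to [3], [6], and for nonmonotone equations with $n\le3$ to [5], [13]. Casas and Wachsmuth [7] allow any dimension and any growth of $g$. For problems without control constraints, with source and desired state in $L_r$, $r>n/2$, they prove that local solutions are bounded, so that the usual theory applies. Second order necessary conditions for an exponential nonlinearity with point sources are given in [10].

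In (P) the optimal control, the state and the conjugate state may all be unbounded. Our main result, Theorem 3.1, shows that $I$ is nevertheless of class $C^2$ on $V$ in the case (3) if

$$\rho>1,\qquad y_d\in L_r(\Omega),\quad 2\le r<\infty,\qquad n\le(4+2/\rho)r .$$

For the data of [11] this means $n\le8+4/\rho$, and for bounded $y_d$ it allows every dimension. The theorem also covers $g(s)=e^s-1$ and $g(s)=\sinh s$ with $y_d\in L_2(\Omega)$ and $n\le8$. Theorem 4.1 shows that the restriction is exact for the powers and for $\sinh$. To our knowledge, neither this range of dimensions nor its exactness was known.

## 2. Linearized system

This section is preparatory. It puts the first order theory in the form needed later. Linearization by secants and the weighted spaces come from [11]. The passage to Fréchet derivatives by compactness is as in [8].

For a measurable function $W:\Omega\to[0,\infty)$, let $H_W$ be the Hilbert space of all $z\in H$ with

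$$\|z\|_W^2=\|z\|_H^2+\int Wz^2<\infty .$$

Truncation shows that bounded functions are dense in $H_W$. By the Lax–Milgram Theorem, for each $h\in H'$ there is a unique $z=G_Wh\in H_W$ with

$$a(z,\lambda)+\int Wz\lambda=\langle h,\lambda\rangle\qquad\forall\lambda\in H_W. \tag{5}$$

It satisfies

$$\alpha\|z\|_W^2\le\langle h,z\rangle,\qquad\|z\|_W\le\alpha^{-1}\|h\|_{H'}. \tag{6}$$

The conjugate operator $G_W^*$ is obtained by transposing $(a_{ij})$. Hence every estimate and convergence statement for $G_W$ also holds for $G_W^*$. For $y_1,y_2\in H$ put

$$W[y_1,y_2]=\int_0^1g'\big(y_2+t(y_1-y_2)\big)\,dt .$$

**Lemma 2.1.** *For each $v\in V$, problem (4) has a unique solution $y=y(v)$, and $yg(y)\in L_1(\Omega)$. Moreover,*

$$y(v_1)-y(v_2)=G_W(v_1-v_2),\qquad W=W[y(v_1),y(v_2)]. \tag{7}$$

*Proof.* Existence is standard (compare [4], [7]). By the theory of monotone operators, the problem with $g_M=g\circ T_M$ has a solution $y_M$. Testing with $y_M$ bounds $\|y_M\|_H$ and $\int y_Mg_M(y_M)$. A subsequence converges to some $y$ weakly in $H$ and a.e. For every $R>0$,

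$$|g_M(s)|\le\max_{|t|\le R}|g(t)|+sg_M(s)/R .$$

So the functions $g_M(y_M)$ are uniformly integrable and converge to $g(y)$ in $L_1$. This gives (4), and Fatou's Lemma gives $yg(y)\in L_1$.

Let $y_1,y_2$ be any solutions for $v_1,v_2$, and put $w=y_1-y_2$, $W=W[y_1,y_2]$. Then $g(y_1)-g(y_2)=Ww$. Testing the difference of the equations with $T_Mw$ and letting $M\to\infty$, we get $w\in H_W$. Density of bounded functions gives (7), and hence uniqueness. ∎

The embedding $V\subset H'$ is compact. By (6) and (7), weak convergence of controls implies strong convergence of states in $H$. Therefore (P) is solvable.

**Lemma 2.2.** *Let $u_j\to y$ and $\tilde u_j\to y$ in $H$, and let $h_j\to h$ in $H'$. Put $W_j=W[u_j,\tilde u_j]$, $W=g'(y)$, $z_j=G_{W_j}h_j$, $z=G_Wh$. Then*

$$z_j\to z\ \text{ in }H,\qquad\sqrt{W_j}\,z_j\to\sqrt W z\ \text{ in }L_2(\Omega).$$

*Furthermore, $G_{W_j}\to G_W$ in the norm of $\mathcal L(V,H)$.*

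*Proof.* It suffices to argue along subsequences. By (6) we may assume that $u_j,\tilde u_j\to y$ a.e., and that $z_j\to\tilde z$ weakly in $H$ and a.e. The functions $\sqrt{W_j}z_j$ are bounded in $L_2$ and converge a.e., so they converge weakly to $\sqrt W\tilde z$. In particular, $\tilde z\in H_W$.

Take $\eta\in C_c^1(-1,1)$ with $\eta(0)=1$, and a bounded $\lambda\in H_W$. For fixed $M$ put

$$\lambda_j=\lambda\,\eta(u_j/M)\,\eta(\tilde u_j/M),\qquad\lambda^M=\lambda\,\eta(y/M)^2 .$$

Then $\lambda_j\to\lambda^M$ in $H$. On the set $\{\lambda_j\ne0\}$ we have $W_j\le\max_{[-M,M]}g'$, so $\sqrt{W_j}\lambda_j\to\sqrt W\lambda^M$ in $L_2$. Passing to the limit, we see that $\tilde z$ satisfies (5) with the test function $\lambda^M$. Since $\lambda^M\to\lambda$ in $H_W$ as $M\to\infty$, we obtain $\tilde z=z$.

Now expand the squares and use $a(z_j,z_j)+\int W_jz_j^2=\langle h_j,z_j\rangle$. This gives

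$$a(z_j-z,z_j-z)+\big\|\sqrt{W_j}z_j-\sqrt Wz\big\|_2^2\to\langle h,z\rangle-a(z,z)-\int Wz^2=0 .$$

The convergence in operator norm follows because every bounded sequence in $V$ has a subsequence converging in $H'$. ∎

Let $D_v$ denote the operator $G_W$ with $W=g'(y(v))$. The conjugate state $p(v)=D_v^*(y_d-y(v))$ is the solution in $H_W$ of

$$A^*p+g'(y(v))p=y_d-y(v)\ \text{ in }\Omega,\qquad\partial p/\partial\nu^*=0\ \text{ on }\Gamma. \tag{8}$$

**Theorem 2.1.** *The mapping $y(\cdot):V\to H$ and the functional $I$ are of class $C^1$, with $y'(v)=D_v$ and $I'(v)=\chi v-p(v)$. Every local solution $v_0$ of (P) satisfies*

$$(\chi v_0-p(v_0),\,v-v_0)\ge0\qquad\forall v\in U. \tag{9}$$

*Proof.* By (7), $y(v+h)-y(v)-D_vh=(G_W-D_v)h$ with $W=W[y(v+h),y(v)]$. Lemma 2.2 shows that this is $o(\|h\|_2)$ in $H$, and that $D_v$ depends continuously on $v$. The rest follows from the chain rule and the convexity of $U$. ∎

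In the case (3), inequality (9) is the condition of [11, Theorem 3.1].

## 3. Strong nonlinear system

We begin with estimates whose constants do not depend on $W$. The test functions are the classical ones of Brezis and Strauss [4], Stampacchia [12] and Moser [9]. In (iii) we keep the term containing $W$, which is usually discarded.

**Lemma 3.1.** *Let $h\in V$ and $z=G_Wh$.*

*(i) We have $\int W|z|\le\|h\|_1$.*

*(ii) If $|h|\le c(1+W)$, then $|z|\le c/\alpha$.*

*(iii) Let $N\ge n$ be real, $2\le m<N/2$ and $0\le\tau\le1$. Then, for $h\in L_m(\Omega)$,*

$$\Big(\int(1+W)^\tau|z|^{b_\tau}\Big)^{1/b_\tau}\le C\|h\|_m,\qquad b_\tau=\frac{N-2\tau}{N/m-2}, \tag{10}$$

*where $C$ does not depend on $W$ or $h$.*

*Proof.* (i) Test (5) with $T_Mz/M$ and let $M\to0$.

(ii) For $\lambda=(z-c/\alpha)^+\in H_W$, the left side of (5) equals

$$a(\lambda,\lambda)+\int W\lambda^2+\frac c\alpha\int(a_0+W)\lambda\ \ge\ \alpha\|\lambda\|_W^2+\int h\lambda .$$

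Hence $\lambda=0$. The same argument applies to $-z$.

(iii) Put $b=b_1\ge2$, and let $m'$ be the exponent conjugate to $m$. Then

$$b_0=\frac{bN}{N-2}=(b-1)m' .$$

Let $z_M=T_Mz$ and test (5) with $|z_M|^{b-2}z_M\in H_W$. We obtain

$$c\,\big\||z_M|^{b/2}\big\|_H^2+\int W|z_M|^b\le\|h\|_m\|z_M\|_{b_0}^{b-1}.$$

Since $N\ge n$ and $N>2$, we have $H\subset L_{2N/(N-2)}(\Omega)$. So the first term is at least $c\|z_M\|_{b_0}^b$. It follows that

$$\|z_M\|_{b_0}\le C\|h\|_m,\qquad\int(1+W)|z_M|^b\le C\|h\|_m^b .$$

Letting $M\to\infty$ proves (10) for $\tau=0$ and $\tau=1$. The other cases follow from Hölder's inequality, because $b_\tau=\tau b_1+(1-\tau)b_0$. ∎

In the case (3) the natural state space is $Y=H\cap L_q(\Omega)$, $q=\rho+2$. Lemma 3.1 of [11] shows that the solution operator $Y'\to Y$ is not differentiable at some point if $H\not\subset L_q(\Omega)$. For controls in $V$ the threshold is different, and beyond it differentiability fails at every point.

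**Lemma 3.2.** *In the case (3), the mapping $y(\cdot):V\to Y$ is*

*(a) of class $C^1$ if $(n-4)\rho<8$;*

*(b) everywhere Gâteaux and nowhere Fréchet differentiable if $(n-4)\rho=8$;*

*(c) nowhere Gâteaux differentiable if $(n-4)\rho>8$.*

*Proof.* In case (a), choose $N\ge n$, $N>4$, with $q<2N/(N-4)$. By (10), the operators $G_W:V\to L_{2N/(N-4)}$ are uniformly bounded. Interpolation with $L_2$ shows that the operator convergence in Lemma 2.2 holds in $\mathcal L(V,Y)$. The proof of Theorem 2.1 then applies.

In case (b), the operators $G_W:V\to L_q$ are uniformly bounded. For bounded $h$, the quotients $(y(v+th)-y(v))/t$ are uniformly bounded by (7) and Lemma 3.1(ii). They converge in $H$, hence in $Y$. By density and the uniform bound, they converge in $Y$ for every $h\in V$.

It remains to prove the negative statements. A derivative at $v$ can only be $D_v$. Let $x_0\in\Omega$ be a Lebesgue point of $W=g'(y(v))\in L_1$. Take $\varphi\in C_c^\infty(\mathbb R^n)$ with unit $L_2$ norm, and put

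$$h_\varepsilon=\varepsilon^{-n/2}\varphi\big((x-x_0)/\varepsilon\big),\qquad z=D_vh_\varepsilon .$$

For small $\varepsilon$ we have $\|h_\varepsilon\|_2=1$, $\|h_\varepsilon\|_W\le C/\varepsilon$ and $\|h_\varepsilon\|_{q'}=C\varepsilon^{n/2-n/q}$. Testing (5) with $h_\varepsilon$ gives $\|z\|_W\ge c\varepsilon$. By (6), $c\varepsilon^2\le\|h_\varepsilon\|_{q'}\|z\|_q$, that is,

$$\|D_vh_\varepsilon\|_q\ge c\,\varepsilon^{(8-(n-4)\rho)/(2q)}. \tag{11}$$

In case (c), $D_v$ is therefore not bounded from $V$ to $Y$.

In case (b), fix $t>0$ and put $w=y(v+th_\varepsilon)-y(v)$. We use (6), (7) and the inequality $(g(s)-g(s'))(s-s')\ge c|s-s'|^q$. They give $c\|w\|_q^{q-1}\le t\|h_\varepsilon\|_{q'}\to0$. By (11),

$$\liminf_{\varepsilon\to0}\|w-tD_vh_\varepsilon\|_q\ge ct,$$

with $c$ independent of $t$. This excludes Fréchet differentiability. ∎

We shall therefore differentiate $I'$ directly. Assume that, for some $K>0$ and $\kappa\in[0,1]$,

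$$g\in C^2(\mathbb R),\qquad|g''(s)|\le K\big(1+g'(s)\big)^{1-\kappa}\quad\forall s\in\mathbb R. \tag{12}$$

Some statements also use the condition

$$|s|\le K\big(1+g'(s)\big)\quad\forall s\in\mathbb R. \tag{13}$$

The power (3) with $\rho>1$ satisfies both conditions with $\kappa=1/\rho$, and $\sinh s$ satisfies both with $\kappa=0$. The function $e^s-1$ satisfies (12) with $\kappa=0$.

A condition of the type (12), and the idea of absorbing $g''$ in the monotone term, appear in the work of Ahmad Ali, Deckelnick and Hinze [1], [2]. They combine it with the energy estimate to obtain a test for global optimality when $n\le3$. We combine it with (10).

Define

$$S_v(\mu,h,k)=\int g''(y(v))\,(D_v^*\mu)(D_vh)(D_vk).$$

**Lemma 3.3.** *Let (12) hold, and let $\mu\in V$, $h,k\in L_\infty(\Omega)$. Then, in any dimension, this integral converges absolutely, and*

$$\frac d{dt}(\mu,D_{v+th}k)=-S_{v+th}(\mu,h,k). \tag{14}$$

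*Proof.* Let $W_i=g'(y(v_i))$, $i=1,2$. Suppose that $D_{v_1}k$ and $D_{v_2}^*\mu$ both belong to $H_{W_1}\cap H_{W_2}$. Testing the equation of each with the other, we get

$$(\mu,D_{v_1}k-D_{v_2}k)=\int(W_2-W_1)(D_{v_1}k)(D_{v_2}^*\mu). \tag{15}$$

It suffices to prove (14) at $t=0$. Put $y_t=y(v+th)$, $\omega_t=1+g'(y_t)$, $\zeta_t=D_{v+th}k$ and $p=D_v^*\mu$. By (7) and Lemma 3.1,

$$|y_t-y_0|\le C|t|,\qquad|\zeta_t|+|D_vh|\le C,\qquad\omega_0p\in L_1(\Omega).$$

Since $|g''(y_0)|\le K\omega_0$, the integral $S_v(\mu,h,k)$ converges absolutely.

By (12), the function $\log(1+g')$ is Lipschitz. Hence, for $|t|\le1$,

$$c\,\omega_0\le\omega_t\le C\omega_0,\qquad|\omega_t-\omega_0|\le C|t|\,\omega_0 .$$

The weighted spaces thus coincide, and (15) gives

$$\frac{(\mu,\zeta_t-\zeta_0)}t=-\int\frac{\omega_t-\omega_0}t\,\zeta_t\,p .$$

The integrand is dominated by $C\omega_0|p|$. By Theorem 2.1, it converges in measure to $g''(y_0)(D_vh)\zeta_0p$. This proves (14). ∎

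We have $(I'(v),k)=\chi(v,k)+(y(v)-y_d,D_vk)$. So, for bounded $h$ and $k$,

$$\frac d{dt}\big(I'(v+th),k\big)=\chi(h,k)+B_{v+th}(h,k), \tag{16}$$

where

$$B_v(h,k)=(D_vh,D_vk)+S_v(y_d-y(v),h,k)=\int\big[1+g''(y(v))p(v)\big](D_vh)(D_vk).$$

We call $\chi\|h\|_2^2+B_v(h,h)$ the *second variation*. Under (12) it exists for bounded $h$ in every dimension. Its extension to $V$ uses the assumption

$$2\le r<\infty,\qquad n\le(4+2\kappa)r. \tag{17}$$

**Lemma 3.4.** *Let (12) and (17) hold. Let $v_j\to v$ strongly and $h_j\to h$, $k_j\to k$ weakly in $V$.*

*(i) For $\mu\in L_r(\Omega)$ the integral $S_v(\mu,h,k)$ converges absolutely, and*

$$|S_v(\mu,h,k)|\le C\|\mu\|_r\|h\|_2\|k\|_2. \tag{18}$$

*(ii) If $\mu_j\to\mu$ in $L_r(\Omega)$, then $S_{v_j}(\mu_j,h_j,k_j)\to S_v(\mu,h,k)$.*

*(iii) If (13) also holds, then $|S_v(y(v),h,k)|\le C\|h\|_2\|k\|_2$ and $S_{v_j}(y(v_j),h_j,k_j)\to S_v(y(v),h,k)$.*

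*The constants do not depend on $v$, $f_1$, $f_2$.*

*Proof.* Put $y=y(v)$ and $\omega=1+g'(y)$, and define $y_j,\omega_j$ in the same way.

Take $N=(4+2\kappa)r$ and $\tau=1-\kappa$, and put $d=N-2+2\kappa$. Then $N\ge n$ and $2\le r<N/2$. Apply (10) with $m=2$ and with $m=r$. With respect to the measure $\omega^{1-\kappa}dx$, it bounds

- $D_vh$ and $D_vk$ in the Lebesgue space with exponent $d/(N/2-2)$;
- $D_v^*\mu$ in the Lebesgue space with exponent $d/(2+2\kappa)$.

These three exponents are conjugate, because

$$2(N/2-2)+(2+2\kappa)=d .$$

So (12) and Hölder's inequality give (i).

Next suppose that $\mu_j\to\mu$ in $V$ and $|\mu_j|\le c\,\omega_j$. Write

$$S_{v_j}(\mu_j,h_j,k_j)=\int\frac{g''(y_j)\,D_{v_j}^*\mu_j}{\omega_j}\,\big(\sqrt{\omega_j}\,D_{v_j}h_j\big)\big(\sqrt{\omega_j}\,D_{v_j}k_j\big).$$

By (12) and Lemma 3.1(ii), the first factor is bounded by $Kc/\alpha$. By Lemma 2.2, it converges in measure, and the other two factors converge strongly in $L_2$. Hence the integral tends to $S_v(\mu,h,k)$. By (6), its absolute value is at most $Cc\|h_j\|_2\|k_j\|_2$.

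Under (13) we may take $\mu_j=y_j$, which proves (iii). Taking a fixed bounded $\mu_j=\mu$ proves (ii) in that case. The general case of (ii) follows from (18) and the density of $L_\infty$ in $L_r$. ∎

For $v_0\in U$ introduce the cones

$$\mathcal R=\{t(v-v_0):t\ge0,\ v\in U\},\qquad\mathcal C=\overline{\mathcal R}\cap I'(v_0)^\perp,\qquad\mathcal C_0=\overline{\mathcal R\cap I'(v_0)^\perp}.$$

**Theorem 3.1.** *Let (12) and (17) hold, and let $y_d\in L_r(\Omega)$. If $r>2$, assume also (13).*

*(a) The functional $I$ is twice continuously Fréchet differentiable on $V$, and $I''(v)[h,k]=\chi(h,k)+B_v(h,k)$.*

*(b) Every local solution $v_0$ of (P) satisfies (9), and $I''(v_0)[h,h]\ge0$ for all $h\in\mathcal C_0$.*

*(c) Let $v_0\in U$ satisfy (9), and let $I''(v_0)[h,h]>0$ for all $h\in\mathcal C\setminus\{0\}$. Then there are $c,\varepsilon>0$ such that*

$$I(v)\ge I(v_0)+c\|v-v_0\|_2^2\qquad\forall v\in U,\ \|v-v_0\|_2\le\varepsilon. \tag{19}$$

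*(d) Let $U=\{v\in V:\underline v\le v\le\overline v\}$, with measurable and possibly infinite bounds. Then (19) holds for some $c,\varepsilon>0$ if and only if the hypotheses of (c) hold.*

*(e) If (13) holds, then $\|B_v\|\le C_*(1+\|y_d\|_r)$, where $C_*$ does not depend on $v,f_1,f_2,y_d,\chi$. In this case $I'$ is Lipschitz on $V$, and for $\chi>C_*(1+\|y_d\|_r)$ inequality (9) characterizes the unique solution of (P).*

*Proof.* (a) If $r=2$, apply Lemma 3.4(i), (ii) to $\mu=y_d-y(v)$. If $r>2$, apply them to $\mu=y_d$ and use (iii) for the remaining term. In both cases $B_v$ is a bounded form on $V$, and

$$B_{v_j}(h_j,k_j)\to B_v(h,k)\qquad\text{if }v_j\to v,\ h_j\rightharpoonup h,\ k_j\rightharpoonup k. \tag{20}$$

This implies that $v\mapsto B_v$ is continuous in norm. Indeed, bounded sequences $h_j,k_j$ have weakly convergent subsequences, and along them $B_{v_j}(h_j,k_j)-B_v(h_j,k_j)\to0$.

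Integrating (16), we obtain

$$\big(I'(v+h)-I'(v),k\big)=\chi(h,k)+\int_0^1B_{v+th}(h,k)\,dt$$

for bounded $h,k$. Both sides are continuous on $V\times V$, so the equality holds for all $h,k\in V$. Together with the continuity of $B_v$, this proves (a).

The proofs of (b)–(d) are now the standard ones for Legendre forms and polyhedric sets [3], [6].

(b) For $h\in\mathcal R\cap I'(v_0)^\perp$, expand $I(v_0+th)$ as $t\downarrow0$. Then pass to the closure. The same argument shows that (19) implies $I''(v_0)[h,h]\ge2c\|h\|_2^2$ on $\mathcal C_0$.

(c) Suppose that (19) fails. Then there are $v_j=v_0+t_jh_j\in U$ with $t_j\downarrow0$, $\|h_j\|_2=1$ and $I(v_j)<I(v_0)+t_j^2/j$. We may assume that $h_j\rightharpoonup h\in\overline{\mathcal R}$. Taylor's formula gives

$$\frac2{t_j}\big(I'(v_0),h_j\big)+\chi+B_{v_0}(h_j,h_j)\le o(1).$$

The first term is nonnegative by (9). Hence $(I'(v_0),h)=0$, so $h\in\mathcal C$. By (20), also $\chi+B_{v_0}(h,h)\le0$. Thus $h\ne0$, and $I''(v_0)[h,h]\le0$ because $\|h\|_2\le1$. This is a contradiction.

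(d) It suffices to show that (9) implies $\mathcal C\subset\mathcal C_0$. For such $U$, inequality (9) holds pointwise. So every $h\in\mathcal C$ satisfies $I'(v_0)h=0$ a.e. Moreover, $h\ge0$ where $v_0=\underline v$, and $h\le0$ where $v_0=\overline v$. Let $P$ be the pointwise projection onto $[\underline v,\overline v]$, and put $h_j=j\,[P(v_0+h/j)-v_0]\in\mathcal R$. Then $|h_j|\le|h|$ and $h_j\to h$ a.e. Hence $h_j\perp I'(v_0)$ and $h\in\mathcal C_0$.

(e) The bound follows from (6) and Lemma 3.4(i), (iii). For the indicated $\chi$ it makes $I$ strongly convex. ∎

For example, let $g(s)=s^3$ and $y_d\in L_2(\Omega)$. The embedding $H\subset L_q(\Omega)$, which defines the weak nonlinear case in [11], holds for $n\le4$. Theorem 3.1 applies for $n\le10$. For $n=9$ and $n=10$ the functional is of class $C^2$, although the control-state mapping into $Y$ is nowhere Gâteaux differentiable.

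In comparison with [7], the theorem needs the structural assumptions on $g$. In return it admits any closed convex set $U$ and sources in $L_2$, and it replaces $r>n/2$ by $r\ge\max\{2,n/(4+2\kappa)\}$.

## 4. Supercritical system

We now show that (17) cannot be weakened. The obstruction comes from perturbations that concentrate at a singularity of the conjugate state.

**Lemma 4.1.** *Let $a_{ij}\in C^1(\overline\Omega)$, and let $p_0\in W^{2,r}(\Omega)$, $r\ge2$, have compact support. Put*

$$v_0=p_0/\chi,\qquad f_1=-v_0,\qquad f_2=0,\qquad y_d=A^*p_0+g'(0)p_0\in L_r(\Omega).$$

*Then $y(v_0)=0$ and $I'(v_0)=0$. For $w\in C_c^\infty(\Omega)$ and $h=Aw+g(w)$ we have $\|w\|_2\le C\|h\|_2$ and*

$$I(v_0+h)-I(v_0)=\frac\chi2\|h\|_2^2+\frac12\|w\|_2^2+\int p_0\big[g(w)-g'(0)w\big]. \tag{21}$$

*Proof.* By uniqueness, $y(v_0)=0$, $p(v_0)=p_0$ and $y(v_0+h)=w$. Hence $I'(v_0)=0$, and the bound for $w$ follows from (6), (7). The cross terms in the increment of $I$ are

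$$\chi(v_0,h)-(y_d,w)=(p_0,Aw+g(w))-(p_0,Aw+g'(0)w).$$

This gives (21). ∎

**Theorem 4.1.** *Let $a_{ij}\in C^1(\overline\Omega)$, $U=V$ and $2\le r<\infty$. Let $g$ be the power (3) with $\rho>1$ and $\kappa=1/\rho$, or let $g=\sinh$ and $\kappa=0$. Suppose that $n>(4+2\kappa)r$. Then there are $f_1\in L_2(\Omega)$, $f_2=0$, $y_d\in L_r(\Omega)$ and $v_0\in V$ such that $I'(v_0)=0$, the second variation at $v_0$ equals $\chi\|h\|_2^2+\|D_{v_0}h\|_2^2$, and*

$$\liminf_{\|h\|_2\to0}\frac{I(v_0+h)-I(v_0)}{\|h\|_2^2}=-\infty .$$

*In particular, $v_0$ is not a local solution, and $I$ is not twice Fréchet differentiable at $v_0$.*

*Proof.* We may assume that $0\in\Omega$. Take a nonnegative $\psi\in C_c^\infty(\Omega\cap\{|x|<1/2\})$ equal to one near the origin, and put

$$p_0(x)=-\psi(x)\,\frac{|x|^{2-n/r}}{\log(1/|x|)} .$$

Its derivatives up to the second order are bounded by $C|x|^{-n/r}/\log(1/|x|)$, so $p_0\in W^{2,r}(\Omega)$. Choose the data as in Lemma 4.1. Since $g''(0)=0$, the second variation has the stated form.

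Let $\varphi$ be smooth and supported in $\{1<|x|<2\}$, with $0\le\varphi\le1$ and $\varphi=1$ on some ball. Put $L=\log(1/\varepsilon)$ and

$$w_\varepsilon=\varepsilon^{-2/\rho}\varphi(x/\varepsilon)\ \text{ for the power},\qquad w_\varepsilon=2L\,\varphi(x/\varepsilon)\ \text{ for }\sinh .$$

In both cases, for small $\varepsilon$:

- $h_\varepsilon=Aw_\varepsilon+g(w_\varepsilon)$ is bounded by $CL\varepsilon^{-2-2\kappa}$ and supported in $\{|x|<2\varepsilon\}$;
- $g(w_\varepsilon)-g'(0)w_\varepsilon$ is nonnegative, and is at least $c\varepsilon^{-2-2\kappa}$ where $\varphi(x/\varepsilon)=1$;
- $-p_0\ge c\varepsilon^{2-n/r}/L$ on the support of $w_\varepsilon$.

Consequently,

$$\|h_\varepsilon\|_2\le CL\,\varepsilon^{n/2-2-2\kappa},\qquad\int p_0\big[g(w_\varepsilon)-g'(0)w_\varepsilon\big]\le-\frac cL\,\varepsilon^{n-n/r-2\kappa}. \tag{22}$$

The assumption on $n$ gives $n/2-2-2\kappa>0$ and $n-n/r-2\kappa<n-4-4\kappa$. Thus $h_\varepsilon\to0$ in $V$, and the last term of (21), divided by $\|h_\varepsilon\|_2^2$, tends to $-\infty$. ∎

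For the problem of [11] we can also measure the smoothness that remains, for all $n$ and $\rho$. Put

$$\sigma=\min\{1,\rho\},\qquad E=\frac n2-2-\frac2\rho,\qquad\theta=\begin{cases}\sigma,&\sigma E\le2,\\ 2/E,&\sigma E>2.\end{cases}$$

**Theorem 4.2.** *Let $g$ be the power (3) with any $\rho>0$, and let $y_d\in L_2(\Omega)$. Then $I':V\to V$ is Hölder continuous with exponent $\theta$ on bounded sets. If $\theta<1$ and $a_{ij}\in C^1(\overline\Omega)$, there are data $f_1,f_2,y_d$ for which no larger exponent is possible.*

*Proof.* Put $m=2$ if $\sigma E\le2$. Otherwise define $m>2$ by $n/m=n/2+2-\sigma E$. We claim that

$$\|(D_{v_1}^*-D_{v_2}^*)\mu\|_2\le C\|v_1-v_2\|_2^\sigma\|\mu\|_m. \tag{23}$$

If $\rho>1$, then $n\le(4+2/\rho)m$. So (23) follows from (14), (18), the Mean Value Theorem and density.

Let $\rho\le1$, and put $N=\max\{n,4+8/\rho\}$. Then $N/m=N/2+4-\rho(N/2-2)\ge6$, and therefore

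$$(\rho+1)(N/2-2)+(N/m-2)=N .$$

For bounded $\mu,k$, formula (15) applies, because $W_1,W_2\in L_1$ and both solutions are bounded. Moreover, $|W_1-W_2|\le C|y(v_1)-y(v_2)|^\rho$. Now (7), estimate (10) with $\tau=0$, Hölder's inequality and density give (23).

If $\sigma E>2$, then $n>4$. By (10) and duality, the operators $D_v^*:L_{2n/(n+4)}\to L_2$ are uniformly bounded. Apply the Riesz–Thorin Theorem to this bound and (23), with weight $2/(\sigma E)$ on (23). In all cases we arrive at

$$\|D_{v_1}^*-D_{v_2}^*\|_{\mathcal L(V,V)}\le C\|v_1-v_2\|_2^\theta .$$

Since $I'(v)=\chi v+D_v^*(y(v)-y_d)$ and $y(\cdot)$ is Lipschitz, the first assertion follows.

For the second assertion we use Lemma 4.1. An exponent $\theta'>\theta$ near $v_0$ would imply $|I(v_0+h)-I(v_0)|\le C\|h\|_2^{1+\theta'}$.

If $\theta=\rho<1$, take $0\ne p_0\in C_c^\infty(\Omega)$ and $w=-tp_0$ with $t\downarrow0$. Then $\|h\|_2\le Ct$, while (21) is at most $-ct^{1+\rho}$. This is a contradiction.

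If $\sigma E>2$, then $n>8+4/\rho$. The computation (22) with $r=2$, $\kappa=1/\rho$ is valid for every $\rho>0$. It gives $\|h_\varepsilon\|_2\le CL\varepsilon^E$ and $I(v_0)-I(v_0+h_\varepsilon)\ge c\varepsilon^{E+2}/L$. This excludes $\theta'>2/E$. ∎

## 5. Other problems

Boundary control, boundary nonlinearity and boundary observation are the Problems $(P_1)$, $(P_2)$ and $(P_3)$ of [11]. We treat them and their combinations together.

Let $X_1,X_2,X_3$ be the sets that carry the control, the observation and the nonlinearity. Each of them is $\Omega$ or $\Gamma$ with its natural measure. Put $e_i=2$ if $X_i=\Omega$ and $e_i=1$ if $X_i=\Gamma$, so that $X_i$ has dimension $n-2+e_i$. Now $V=L_2(X_1)$ and $y_d\in L_2(X_2)$, and the state and the functional are given by

$$a(y,\lambda)+\int_{X_3}g(y)\lambda=\langle f,\lambda\rangle+\int_{X_1}v\lambda\qquad\forall\lambda\in H\cap L_\infty(\Omega),$$

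$$I(v)=\frac\chi2\int_{X_1}v^2+\frac12\int_{X_2}(y(v)-y_d)^2 .$$

The weight $W$ in (5) is defined on $X_3$. A function on $X_i$ is regarded as an element of $H'$ by integration over $X_i$. The form $B_v$ becomes

$$B_v(h,k)=\int_{X_2}(D_vh)(D_vk)+\int_{X_3}g''(y(v))\,p(v)(D_vh)(D_vk).$$

The critical dimension is

$$N=2+2e_1+e_2+2\kappa e_3. \tag{24}$$

**Theorem 5.1.** *If (12) holds and $n\le N$, then statements (a)–(d) of Theorem 3.1 hold for this problem.*

*Proof.* The maps $H\to L_2(X_i)$ are compact, and traces commute with the truncations and products used in Section 2. So the results of that section remain valid. We need the analogues of the three parts of Lemma 3.1. Let $z=G_Wh$ with $h\in L_2(X_i)$, $i\in\{1,2\}$.

First, the test function $T_Mz/M$ gives $\int_{X_3}W|z|\le\|h\|_{L_1(X_i)}$.

Second, for bounded $h$ and $M\ge0$, the test function $(z-M)^+$ gives

$$\alpha\|(z-M)^+\|_H^2\le\|h\|_{L_\infty(X_i)}\int_{X_i}(z-M)^+ .$$

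This inequality does not contain $W$. Stampacchia's iteration [12], applied to $z$ and $-z$, yields $\|z\|_\infty\le C\|h\|_{L_\infty(X_i)}$.

Third, note that $N\ge5$, and put $\delta_i=(N-2-e_i)/2>0$ and $b=(N-2)/\delta_i>2$. The Sobolev and trace inequalities give

$$\|z_M\|^b_{L_{(N-2+e_j)/\delta_i}(X_j)}\le C\big\||z_M|^{b/2}\big\|_H^2,\qquad j=1,2,3 .$$

Also $2(b-1)=(N-2+e_i)/\delta_i$. Hence the test function $|z_M|^{b-2}z_M$ bounds these quantities and $\int_{X_3}(1+W)|z_M|^b$ by $C\|h\|_{L_2(X_i)}^b$, as in Lemma 3.1. Hölder's inequality then gives

$$\int_{X_3}(1+W)^{1-\kappa}|z|^{d/\delta_i}\le C\|h\|_{L_2(X_i)}^{d/\delta_i},\qquad d=N-2+\kappa e_3 .$$

By (24), $2\delta_1+\delta_2=d$. So the third estimate proves (18) with $r=2$. The first two estimates are all that Lemma 3.3 and the case of a fixed bounded $\mu$ in Lemma 3.4 require from Lemma 3.1. Thus Lemma 3.3 and Lemma 3.4(i), (ii) hold, and the proof of Theorem 3.1(a)–(d) for $r=2$ applies. ∎

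**Theorem 5.2.** *Let $g$ be the power (3) with $\rho>1$ and $\kappa=1/\rho$, and let $n>N$. Let $\Omega=(0,1)^n$, $A=-\Delta+1$ and $U=V$. Then there are square integrable data for which a stationary control with coercive second variation is not a local solution.*

*Proof.* Let $G$ be the operator $G_W$ with $W=0$. Reflection in the faces of the cube represents its kernel as a sum of Bessel kernels. Hence the kernel lies between $c|x-\xi|^{2-n}$ and $C|x-\xi|^{2-n}$.

Since $n>N$, we can choose $\beta$ with

$$e_1+e_2+e_3/\rho<\beta<(n-2+e_2)/2 .$$

Put $y_d=-|x|^{-\beta}\in L_2(X_2)$, $p_0=Gy_d\le0$ and $v_0=p_0|_{X_1}/\chi$, and let $\langle f,\lambda\rangle=-\int_{X_1}v_0\lambda$. Then $y(v_0)=0$ and $I'(v_0)=0$. The second variation is $\chi\|h\|_V^2+\|Gh\|_{L_2(X_2)}^2$.

Let $\Lambda=\varepsilon^{-e_3/\rho}$ and $t>0$. Put $h=t\Lambda\varepsilon^{-e_1}$ on $X_1\cap\{|x|<\varepsilon\}$ and $h=0$ elsewhere, and let $z=Gh$. The kernel bounds give $0\le z\le Ct\Lambda(1+|x|/\varepsilon)^{2-n}$. Since $(n-2)(\rho+1)>e_3$, for $|x|<\varepsilon$ they also give

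$$z\ge ct\Lambda,\qquad G\,g(z)\le C(t\Lambda)^{\rho+1}\varepsilon^{e_3}=Ct^{\rho+1}\Lambda,\qquad-p_0\ge c\varepsilon^{e_2-\beta}.$$

By (7), the state $w=y(v_0+h)$ is bounded and nonnegative. It satisfies $w=z-G\,g(w)$, so $z-G\,g(z)\le w\le z$. Fix $t$ small and independent of $\varepsilon$. Then $w\ge c\Lambda$ for $|x|<\varepsilon$.

As in (21),

$$I(v_0+h)-I(v_0)\le C\|h\|_V^2+\int_{X_3}p_0\,g(w).$$

Here $\|h\|_V^2\le C\Lambda^2\varepsilon^{n-2-e_1}\to0$, and the integral is at most $-c\Lambda\varepsilon^{n-2+e_2-\beta}$. By the choice of $\beta$, the integral dominates as $\varepsilon\to0$. ∎

For the power nonlinearity with $\rho>1$ and square integrable $y_d$, the exact ranges are as follows.

| Problem | Placed on the boundary | Range of dimensions |
|---|---|---|
| $(P)$ | nothing | $n\le8+4/\rho$ |
| $(P_1)$ | control | $n\le6+4/\rho$ |
| $(P_2)$ | nonlinearity | $n\le8+2/\rho$ |
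| $(P_3)$ | observation | $n\le7+4/\rho$ |

## 6. Conclusions

The first order condition of [11] holds in all dimensions, whereas the second order theory has a critical dimension. For the power nonlinearity with $\rho>1$ and $y_d\in L_r(\Omega)$, $2\le r<\infty$, it equals $(4+2/\rho)r$. Up to and including this value, the usual second order conditions hold in $L_2$ without any boundedness of the state. Above it, a coercive second variation no longer guarantees a local minimum.

The critical dimension stays above $4r$ however large $\rho$ is. The reason is estimate (10): where $g''(y)$ is large, the coefficient $g'(y)$ is also large, and it damps the linearized and conjugate states.

The second order results require (12), so they exclude the powers with $\rho\le1$. For these powers Theorem 4.2 gives the regularity of the gradient. For a general convex set $U$ the cones $\mathcal C_0$ and $\mathcal C$ may differ, and we have proved the absence of a gap only for pointwise bounds.
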